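# Can Pre-Training Make Planning Shallow for All Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot reinforcement learning tries to finish planning before the reward is known. Analyses of forward-backward (FB) representations have mostly asked how wide the representation must be. We ask how deep the computation left for test time must be. For every horizon $H$, we construct one stochastic environment in which any monotone network that predicts the optimal value of all rewards in $[0,1]$ to within $1/20$ has depth $\Omega(H/\log H)$. The bound is unconditional. The network may depend arbitrarily on the dynamics, have unlimited size, and use arbitrary monotone nonexpansive gates, with fan-in and gain up to $2^{\Theta(\log^2 H)}$. Value iteration matches the bound up to the logarithm, while deterministic environments of the same size need only depth $O(\log H)$. We extend the bound to input-convex networks with signed encoders of any dimension, and give a conditional version for unrestricted policies.

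## 1 Introduction

Pre-training moves computation from test time to training time. In reinforcement learning (RL), FB representations [1] take this idea to its limit: the reward is encoded linearly, and one forward pass is meant to return its optimal value.

Zheng, Jayanth and Eysenbach [2] show that exact FB representations need one latent dimension per state-action pair. They propose one-step FB, which precomputes the evaluation of a fixed policy and leaves one maximization per state. They note that some rewards need more steps of improvement, and they close by asking how much computation can be prefetched. Their method suggests a precise version of that question:

> *If dimension and pre-training are free, how many successive nonlinear steps must still be taken after the reward arrives?*

A small answer is plausible. Precomputed successor measures jump over any number of steps of a fixed policy. Under deterministic dynamics, divide and conquer [3, 4] also reduces $H$ successive decisions to $O(\log H)$ rounds.

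We show that no such shortcut exists in general. First, under stochastic dynamics, monotone networks can save at most a logarithmic factor over value iteration. This is our main result. Second, we extend it to signed linear encoders, and we show that a polynomial saving by unrestricted policies would speed up every Boolean circuit. Third, we compare with the standard upper bounds.

The difficulty lies in allowing constant error. Classical depth bounds [5] transfer to planning by replacing each AND gate with a coin flip. Each flip can halve the value gap, so this route proves depth $D$ only at error about $2^{-D}$. Our environment uses polynomial encodings to keep the gap constant, and the lower bound then needs a different argument.

## 2 Preliminary

Appendix A discusses related work and the origin of the tools we use.

We consider a finite controlled Markov process (CMP) with $N=|\mathcal S\times\mathcal A|$ state-action pairs, initial state $s_0$, and discount $\gamma=1-1/H$ for an integer $H\ge2$. For a reward $r\in\mathbb R^N$, write
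$$V^\star(r)=\max_\pi\ \mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big],$$
and let $Q^\star_r$ be the optimal Q-value. Multiplying by $1-\gamma$ gives the normalization of [2].

**Forward-backward representations.** FB encodes the reward as $z_r=\mathbb E_\rho[B(s,a)r(s,a)]$ and predicts $F(s,a,z_r)^\top z_r$. One-step FB predicts $F_\beta(s,a)^\top z_r$, which is linear in $r$. We view either prediction as a network whose input is $r$ and whose weights are fixed by pre-training.

**Monotone networks.** Raising a reward never lowers $V^\star$. We study networks in which every node has this property.

**Definition 1.** A *monotone network* is a finite acyclic circuit with three kinds of nodes, each with a *gain*.

1. An input $r(s,a)$ has gain $1$.
2. A linear node $b+\sum_a w_aG_a$, with $w_a\ge0$ and any number of terms, has gain $\sum_a w_a\,\mathrm{gain}(G_a)$.
3. A gate $\phi(G_1,\dots,G_w)$, where $\phi$ is nondecreasing and $1$-Lipschitz in the sup norm, has gain $\max_a\mathrm{gain}(G_a)$.

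The *depth* is the largest number of gates on a path. The *fan-in* is the largest $w$ of a gate. The gain of the network is that of its output.

Linear nodes are free, so evaluating any precomputed policy or option costs no depth. Gates include max, min, log-sum-exp and ReLU. The class therefore contains maximization over a policy library [6], hard and soft value iteration with option models, and divide-and-conquer planning.

**Input-convex networks.** An *input-convex network* [7] starts from arbitrary affine functions of $r$ and then uses only linear nodes and max gates. It can use any encoder $B$, of any dimension and with any signs. The one-step FB prediction is the case of depth zero.

## 3 Understanding the Depth of Zero-Shot Planning

Our analysis has three parts.

- **§3.1** proves the lower bound for monotone networks.
- **§3.2** examines what remains of it when negative weights are allowed.
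- **§3.3** shows that it is nearly tight and that it requires stochastic dynamics.

### 3.1 How Deep Must the Test-Time Network Be?

**Proposition 1 (Informal).** *For every $H$ there is an explicit CMP $\mathcal M_H$ with $N=2^{O(\log^2H)}$, and a number $\Lambda\ge N^{1/74}$, with the following property. Any monotone network of fan-in and gain at most $\Lambda$ that approximates $V^\star$ within $1/20$ on all $0/1$ rewards has depth $\Omega(H/\log H)$.*

Appendix B defines $\mathcal M_H$. Appendices C.1–C.4 give the complete statement and proof.

A state of $\mathcal M_H$ holds a point and a claimed value of a polynomial at that point. An action gives the restriction of the next polynomial to a line, and the environment moves to a random point of that line.

Each sequence of polynomials defines two rewards. The reward $r_x^+$ pays the agent for following the sequence $x$. The reward $r_y^-$ penalizes the agent for passing from a false claim about the sequence $y$ to a true one, or for ending on a false claim. A false claim almost never becomes true by chance, so the two optimal values differ by a constant.

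The proof descends from the output of the network, keeping a random pair $(x,y)$ that the current node separates. We arrange that $r_x^+$ exceeds $r_y^-$ at only one time step, and only at unpredictable actions. After each gate, we resample $x$ without changing its distribution so that this time step moves forward. A potential function shows that it moves only $O(\log H)$ steps per gate on average. In a shallow network we therefore reach an input before the horizon ends, and a single input cannot separate the pair.

### 3.2 Do Negative Weights Help?

Negative weights in the encoder do not help, provided the prediction remains monotone or is accurate to $O(1/N)$.

**Corollary 1 (Informal).** *The same depth bound holds for input-convex networks with error $\|r\|_\infty/20$ whose output is nondecreasing in $r$. It holds for all input-convex networks with error $\|r\|_\infty/(20(N+1))$. No assumption on the gain is needed.*

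See Appendix C.5. Since $V^\star$ is the support function of the polytope of occupancy measures, the corollary also has a geometric form. Approximating this explicit polytope in $\mathbb R^N$ to inverse-polynomial accuracy, using Minkowski sums and pairwise convex hulls, takes depth $2^{\Omega(\sqrt{\log N})}$. The approximation bounds we know of, proved for simplices [8], are logarithmic in the dimension.

Some restriction on signs or size is necessary. Every continuous piecewise linear function on $\mathbb R^N$ is computed by a ReLU network with $\lceil\log_2(N+1)\rceil$ hidden layers, if size and signs are unrestricted [9]. For general computation we therefore count Boolean depth, and obtain a conditional statement that also covers policies.

**Proposition 2 (Informal).** *Suppose Boolean circuits of depth $T(H)$ choose a $1/10$-optimal first action in $\mathcal M_H$ for every $0/1$ reward. Then every Boolean circuit of size $S$ has an equivalent circuit of depth $T(O(S\log S))+O(\log S)$.*

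See Appendix C.6, which adapts a standard interactive proof. Depth $H^{1-\delta}$ would improve polynomially on the classical bound $O(S/\log S)$ [10]. Polylogarithmic depth would give polylogarithmic-depth circuits for all of P.

### 3.3 When Is Shallow Planning Possible?

**Proposition 3 (Standard).** *In $\mathcal M_H$, a monotone network of depth $O(H)$ computes $V^\star$ exactly. In every deterministic CMP of at most the same size, depth $O(\log H)$ achieves error $\|r\|_\infty/20$. Both networks have size polynomial in $N$, fan-in at most $\Lambda$ and gain at most $H$.*

See Appendix C.7. Together with Proposition 1, this gives an exponential separation between deterministic and stochastic dynamics that survives unlimited pre-training.

## 4 Conclusion and Limitations

Policy evaluation can be prefetched completely, because it is linear in the reward. For monotone planners, almost none of the sequential work of policy improvement can be. An extension of one-step FB within this class needs nearly one nonlinear step per unit of horizon to predict all optimal values, whatever its latent dimension.

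**Limitations.** The unconditional results concern value prediction by monotone or input-convex networks. Unrestricted forward networks and policy iteration are covered only by the conditional Proposition 2. Our CMP has quasi-polynomial size, and a factor $\log H$ separates the upper and lower bounds. The allowed error is a constant fraction of one step's reward, which is $(1-\gamma)/20$ in the normalization of [2]. We prove nothing for errors that are a constant fraction of the total return.

## References

[1] A. Touati, Y. Ollivier. Learning one representation to optimize all rewards. NeurIPS, 2021.

[2] C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399.

[3] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. Math. Oper. Res., 1987.

[4] S. Park, A. Oberai, P. Atreya, S. Levine. Transitive RL: Value learning via divide and conquer. arXiv:2510.22512.

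[5] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. Combinatorica, 1999.

[6] A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.

[7] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.

[8] E. Bakaev, F. Brunck, A. Yehudayoff. Approximation depth of convex polytopes. arXiv:2507.07779.

[9] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[10] M. Paterson, L. Valiant. Circuit size is nonlinear in depth. Theor. Comput. Sci., 1976.

[11] C. Lusena, J. Goldsmith, M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. JAIR, 2001.

[12] H. Zhu, B. Huang, S. Russell. On representation complexity of model-based and model-free reinforcement learning. arXiv:2310.01706.

[13] R. Ghugare, M. Bortkiewicz, A. Ziarko, B. Eysenbach. On the role of computation in reinforcement learning. arXiv:2602.05999.

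[14] C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[15] C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

[16] E. Bakaev, A. Yehudayoff. A simplex-based measure of symmetry. arXiv:2607.03815.

[17] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. SIAM J. Discrete Math., 1990.

[18] S. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. FOCS, 2020.

[19] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[20] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. JACM, 1992.

[21] A. Shen. IP = PSPACE: Simplified proof. JACM, 1992.

[22] L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. Theor. Comput. Sci., 1993.

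[23] S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: Interactive proofs for muggles. JACM, 2015.

## A Related Work

**Complexity of planning.** Exact planning is P-complete, and its deterministic case parallelizes [3]. The hardness of additive approximation in [11] uses exponentially large rewards. Both treat the dynamics as part of the input. Other work bounds the computation needed for values or policies as functions of the state [12, 13]. We fix the dynamics and vary only a bounded reward.

**Monotone and input-convex networks.** Size lower bounds follow from extension complexity [14] and from tropical circuits [15]. They do not address our question, since value iteration is already a small network. Approximation depth with unlimited width is studied in [8, 16], with a focus on simplices. The conversion in Appendix C.5 is due to Hertrich and Loho [14, Proposition 3.2].

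**Monotone depth.** Our descent through the network follows Karchmer and Wigderson [17]. The underlying search problem resembles the pebbling problems of [5] and their versions with equality gadgets [18]. In those problems each vertex has its own label. Here all labels in a layer are evaluations of one polynomial, so those lifting theorems do not apply directly. Our greedy decompositions adapt the density-restoring partitions of [19]. The resampling step and the potential that pays for it are, to our knowledge, new.

**Interactive proofs.** Re-randomizing one coordinate at a time comes from the sum-check protocol [20, 21]. Space-bounded public-coin verifiers [22, 23] can be read as MDPs, and Proposition 2 adapts this idea to one fixed CMP.

## B Preliminary

### B.1 The Controlled Markov Process

Set
$$m=\lceil\log_2 5H\rceil,\qquad q=2^m,\qquad \Lambda=q^m,\qquad \theta=\Lambda^4,\qquad \tau=\Lambda^{-2}.$$
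Since $m\ge4$, we have $\Lambda\ge(5H)^4$. Let $\mathbb F$ be the field with $q$ elements, and let $\Sigma$ be its extension with $\Lambda^{24}$ elements.

For $p\in\mathbb F^m$, let $p^{t\leftarrow u}$ be $p$ with coordinate $i(t)=1+(t\bmod m)$ replaced by $u$. Let $\ell_t(p)=\{p^{t\leftarrow u}:u\in\mathbb F\}$.

**Definition 2.** The states of $\mathcal M_H$ are an absorbing state $\bot$ and the triples $(t,p,v)$ with *layer* $0\le t\le H$, $p\in\mathbb F^m$ and $v\in\Sigma$. The initial state is $(0,0,0)$. The actions are the maps $g(u)=g_0+g_1u$ with $g_0,g_1\in\Sigma$. For $t<H$, action $g$ leads from $(t,p,v)$ to
$$(t+1,\ p^{t\leftarrow u},\ g(u)),\qquad u\text{ uniform in }\mathbb F.$$
From layer $H$, every action leads to $\bot$.

Thus $|\mathcal A|=\Lambda^{48}$ and $N\le\Lambda^{74}$.

### B.2 Two Families of Rewards

Let $\mathcal P$ be the $\Sigma$-vector space of polynomials in $m$ variables with degree at most one in each. It has dimension $2^m$. Let $\Omega=\mathcal P^H$, with elements $x=(x_1,\dots,x_H)$.

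A state $(t,p,v)$ *agrees with* $x$ if $t\ge1$ and $v=x_t(p)$. An action $g$ at this state *follows* $x$ if $t<H$ and $g(u)=x_{t+1}(p^{t\leftarrow u})$ for all $u$. Define two $0/1$ rewards, both equal to $1$ at $\bot$. At the other states:

- $r_x^+=1$ exactly when ($t=0$ or the state agrees with $x$) and ($t=H$ or the action follows $x$).
- $r_y^-=0$ exactly when the state does not agree with $y$ and ($t=H$ or the action follows $y$).

**Lemma 1.** *For all $x,y\in\Omega$, we have $V^\star(r_x^+)=H$ and $V^\star(r_y^-)\le H-1/5$.*

*Proof.* Following $x$ earns $r_x^+=1$ at every step.

The initial state does not agree with $y$. To avoid a zero of $r_y^-$, a trajectory must therefore enter an agreeing state by an action that does not follow $y$. Two different affine maps agree at no more than one point, so this has probability at most $H/q\le1/5$. Every policy thus loses at least $\frac45\gamma^H\ge\frac15$. ∎

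Call $(t,p)$ a *conflict* of the pair $(x,y)$ if both of the following hold:

- $t=0$ or $x_t(p)\ne y_t(p)$;
- $t=H$ or $x_{t+1}=y_{t+1}$ on $\ell_t(p)$.

If $r_x^+>r_y^-$ at a state-action pair $((t,p,v),g)$, then $(t,p)$ is a conflict. The pair $(x,y)$ is *$j$-clean* if all its conflicts lie in layer $j$. Every pair $(x,x)$ is $0$-clean.

## C Theoretical Analysis

In C.1–C.3, fix an integer $L\ge0$ with
$$(2L+3)m\le H.\tag{1}$$
In particular, $2L+2<2^m$. Let $U$ be the uniform probability measure on $\Omega$. Other measures need not be normalized, and $|\nu|$ denotes total mass.

### C.1 Changing Polynomials While Fixing Some Values

We first describe changes to $x$ that keep chosen values fixed and respect the lines $\ell_t(p)$. For a subspace $D\subseteq\mathcal P$, let $E_t(D)$ be the span of the polynomials
$$p\mapsto a(p_{i(t)})\,h(p^{t\leftarrow u}),\qquad h\in D,\ u\in\mathbb F,\ a\text{ affine}.$$
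Interpolation at $u=0,1$ gives $D\subseteq E_t(D)$.

A set of *pins* is a set $\Gamma\subseteq\{1,\dots,H\}\times\mathbb F^m$. Define $D_{H+1}(\Gamma)=\mathcal P$ and
$$D_t(\Gamma)=\{h\in E_t(D_{t+1}(\Gamma)):\ h(p)=0\text{ whenever }(t,p)\in\Gamma\}.$$
A point $p$ is *free* for a subspace $D$ if $h(p)\neq0$ for some $h\in D$. In that case, evaluation at $p$ is uniformly distributed on $\Sigma$ over every coset of $D$.

**Lemma 2.**

(a) *Adding pins can only shrink each $D_t(\Gamma)$.*

(b) *If $p$ is free for $D_t(\Gamma)$, then some point of $\ell_t(p)$ is free for $D_{t+1}(\Gamma)$.*

(c) *If $|\Gamma|<2^m$, $t+m-1\le H$, and no pin lies in layers $t,\dots,t+m-1$, then $D_t(\Gamma)=\mathcal P$.*

*Proof.* Part (a) holds because $E_t$ preserves inclusion. For (b), if $D_{t+1}(\Gamma)$ vanishes on $\ell_t(p)$, then every generator of $E_t(D_{t+1}(\Gamma))$ vanishes at $p$.

For (c), counting dimensions gives a nonzero $h\in\mathcal P$ that vanishes at all pinned points of all layers. By backward induction, $h\in D_s(\Gamma)$ for every $s$. Choose $u\in\mathbb F^m$ with $h(u)\ne0$. The operators $E_{t+m-1},\dots,E_t$ act on the $m$ different coordinates. Hence $D_t(\Gamma)$ contains every product $h(u)\prod_i a_i(p_i)$ with affine $a_i$, and these span $\mathcal P$. ∎

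### C.2 Finding Layers That Are Still Unpredictable

*Block $k$* consists of the layers $(k-1)m+1,\dots,km$. Write $x_{[k]}\in\mathcal P^m$ for this part of $x$. A *level-$k$ cell with pins $\Gamma$* is a coset of
$$\prod_{t\le km}D_t(\Gamma)\times\prod_{t>km}\{0\}.$$
All layers after block $k$ are constant on such a cell.

For a measure $\nu\le U$, put $\mathrm{dens}_\nu(C)=\nu(C)/U(C)\le1$. The cost $c_k(\Gamma)$ charges $3$ for each pin in blocks $1,\dots,k$, charges $2$ for each pin in block $k+1$, and charges $1$ for each later pin. Our potential is
$$S_k(\nu)=\max_{\Gamma,C}\ \mathrm{dens}_\nu(C)\,\theta^{-c_k(\Gamma)},$$
where $C$ ranges over level-$k$ cells with pins $\Gamma$.

The potential is nondecreasing in $\nu$. Averaging over cells without pins gives $|\nu|\le S_k(\nu)\le1$.

A level-$k$ cell splits into level-$(k-1)$ cells with the same pins, and one of these is at least as dense. The difference $c_k(\Gamma)-c_{k-1}(\Gamma)$ is the number $e$ of pins in blocks $k$ and $k+1$. Thus, if $\Gamma$ attains $S_k(\nu)$,
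$$S_{k-1}(\nu)\ge\theta^{e}S_k(\nu)\ge S_k(\nu).\tag{2}$$

**Definition 3.** Let $1\le k\le2L+2$. A measure $\nu\le U$ is *$k$-regular* if its support is partitioned into *pieces*, and each piece $K$ lies in a level-$k$ cell whose pins $\Gamma$ satisfy the following.

- **(R1)** $|\Gamma|\le L+1$, and no pin lies in block $k$ or $k+1$.
- **(R2)** For all $z\in\mathcal P^m$, $\ \nu(K\cap\{x_{[k]}=z\})\le\theta\,\nu(K)/|\mathcal P|^m$.
- **(R3)** If $t\le(k-1)m$ and $p$ is free for $D_t(\Gamma)$, then for all $z$ and $v$,
$$\nu(K\cap\{x_{[k]}=z,\ x_t(p)=v\})\le\frac{\theta^4\,\nu(K)}{|\mathcal P|^m\,|\Sigma|}.$$

The next lemma restores regularity at a later block. Each block that it skips lowers the potential by a factor $\theta$.

**Lemma 3.** *Let $1\le i\le L$ and $1\le k\le 2L+2$. Let $\nu\le U$ satisfy $S_k(\nu)\le\theta^{i-k}$. Apart from a remainder of mass less than $\theta^{-(L+1)}$, the support of $\nu$ can be partitioned into sets indexed by $k<k'\le 2L+2$, such that the restriction $\nu_{k'}$ to each set is $k'$-regular and*
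$$S_{k'}(\nu_{k'})\le\theta^{i+1-k'}.$$

*Proof.* Start with $\sigma=\nu$, and repeat the following step while $|\sigma|\ge\theta^{-(L+1)}$.

Let $k'$ be the least integer above $k$ with
$$S_{k'-1}(\sigma)<\theta\,S_{k'}(\sigma).\tag{3}$$
If $k''\ge k$ and no index in $(k,k'']$ satisfies (3), then $\theta^{-(L+1)}\le S_{k''}(\sigma)\le\theta^{i-k''}$. This forces $k''\le2L+1$. So $k'$ exists, $k'\le2L+2$, and
$$S_{k'}(\sigma)\le S_{k'-1}(\sigma)\le\theta^{i+1-k'}.\tag{4}$$
Choose $(\Gamma,C)$ attaining $S_{k'}(\sigma)$. Make $K=C\cap\operatorname{supp}\sigma$ a piece of $\nu_{k'}$, and delete it from $\sigma$. The piece is nonempty, so the process ends.

For (R1), the inequalities $\theta^{-|\Gamma|}\ge S_{k'}(\sigma)\ge\theta^{-(L+1)}$ give $|\Gamma|\le L+1$. By (2) and (3), no pin lies in block $k'$ or $k'+1$. Lemma 2(c) and (1) then give $D_t(\Gamma)=\mathcal P$ throughout block $k'$.

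For (R2), the set $C\cap\{x_{[k']}=z\}$ is a level-$(k'-1)$ cell with pins $\Gamma$. Its uniform measure is $U(C)/|\mathcal P|^m$. By (3), its density is at most $\theta\,\mathrm{dens}_\sigma(C)$.

For (R3), also requiring $x_t(p)=v$ divides the uniform measure by $|\Sigma|$. The resulting set is a union of level-$(k'-1)$ cells with pins $\Gamma\cup\{(t,p)\}$. The new pin costs $3$, so each of these has density at most $\theta^4\,\mathrm{dens}_\sigma(C)$.

Finally, $\nu_{k'}$ is dominated by the measure $\sigma$ present when the index $k'$ is first used. The bound on its potential follows from (4). ∎

### C.3 Moving the Conflicts Forward

We now partition a regular measure into classes within which $x$ can safely be resampled.

**Lemma 4.** *Let $\nu$ be $k$-regular and $km\le j<H$. Apart from a set of mass at most $\theta^{-(L+1)}$, the support of $\nu$ can be partitioned into classes $Z$, each contained in a coset of a product of subspaces $\prod_tD_t^Z$, with the following properties. Call $(t,p)$ free for $Z$ if $p$ is free for $D_t^Z$.*

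(a) *Every point of layer $(k-1)m+1$ is free, and no point after layer $j$ is free.*

(b) *If $(t,p)$ is free and $t<j$, then $(t+1,p')$ is free for some $p'\in\ell_t(p)$.*

(c) *The values at free points are hard to guess:*
$$\sum_Z\ \max_{(t,p)\text{ free for }Z,\ v\in\Sigma}\nu(Z\cap\{x_t(p)=v\})\le\frac{\theta^4|\nu|}{|\Sigma|}.$$

*Proof.* **Grouping the pieces.** Group pieces that have the same pins $\Gamma$ and whose cells have the same projection $\alpha$ onto the first $km$ layers. A group lies in $A=\alpha\times\mathcal P^{H-km}$.

Fix a group. For a set $\Gamma'$ of pins in layers after $km$, let
$$M(\Gamma')=\prod_{t\le km}D_t(\Gamma)\times\prod_{km<t\le j}D_t(\Gamma')\times\prod_{t>j}\{0\}.$$
Let $\sigma$ be $\nu$ restricted to the group. While $\mathrm{dens}_\sigma(A)\ge\theta^{-(2L+2)}$, choose $\Gamma'$ and a coset $C\subseteq A$ of $M(\Gamma')$ that maximize $\mathrm{dens}_\sigma(C)\,\theta^{-|\Gamma'|}$. Then delete $Y=C\cap\operatorname{supp}\sigma$ from $\sigma$.

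Every piece of the group lies inside $C$ or is disjoint from it, so $Y$ is a union of pieces. Comparing with $\Gamma'=\emptyset$ gives $|\Gamma'|\le2L+2<2^m$. Comparing with $\Gamma'\cup\{(t,p)\}$ gives
$$\nu(Y\cap\{x_t(p)=v\})\le\theta\,\nu(Y)/|\Sigma|\tag{5}$$
whenever $km<t\le j$ and $p$ is free for $D_t(\Gamma')$.

For fixed $\Gamma$, the sets $A$ are disjoint. By (R1), there are at most $(H\Lambda+1)^{L+1}\le\theta^{L+1}$ choices of $\Gamma$. The total mass never deleted is therefore at most $\theta^{L+1}\theta^{-(2L+2)}=\theta^{-(L+1)}$.

**Defining the classes.** Let $W=\prod_{t\in\text{block }k}D_t(\Gamma')$, and let $n$ be the number of its cosets in $\mathcal P^m$. Split $Y$ into at most $n$ classes according to the coset of $W$ that contains $x_{[k]}$. For each class, set
$$D_t^Z=\begin{cases}D_t(\Gamma)&t\le(k-1)m,\\ D_t(\Gamma')&(k-1)m<t\le j,\\ \{0\}&t>j.\end{cases}$$
Since $\Gamma'$ has no pin in block $k$, Lemma 2(c) gives (a). Property (b) follows from (a) when $t=(k-1)m$, and from Lemma 2(b) otherwise.

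**Bounding the guesses.** Fix a class $Z\subseteq Y$, a free point $(t,p)$ and a value $v$. We claim that
$$\nu(Z\cap\{x_t(p)=v\})\le\frac{\theta^4\,\nu(Y)}{n\,|\Sigma|}.$$
The coset defining $Z$ contains $|\mathcal P|^m/n$ values of $x_{[k]}$. There are three cases.

1. If $t\le(k-1)m$, sum (R3) over these values and over the pieces in $Y$.
2. If $t$ is in block $k$, a fraction $1/|\Sigma|$ of these values satisfy $x_t(p)=v$. Sum (R2) over them and over the pieces.
3. If $t>km$, then $x_t(p)$ is constant on each piece. By (5), the pieces where it equals $v$ have total mass at most $\theta\nu(Y)/|\Sigma|$. By (R2), at most a fraction $\theta/n$ of each piece lies in $Z$.

Summing the claim over the classes in $Y$, and then over all $Y$, proves (c). ∎

**Lemma 5.** *Let $\nu$ be $k$-regular and $km\le j<H$. Let $\mu$ be a measure on $(k-1)m$-clean pairs whose first marginal $\nu'$ satisfies $\nu'\le\nu$. There is a measure with the same two marginals as $\mu$ under which the pairs that are not $j$-clean have mass at most*
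$$\theta^{-(L+1)}+H\Lambda\,\theta^4|\nu|/|\Sigma|.$$

*Proof.* Take the classes of Lemma 4 for $\nu$. Given $(x,y)$ with $x$ in a class $Z$, replace $x$ by an independent sample $x'\sim\nu'(\cdot\mid Z)$. Leave the other pairs unchanged; their mass is at most $\theta^{-(L+1)}$. Both marginals are preserved.

Each class has at most $H\Lambda$ free points. For fixed $y$ and $Z$, the probability that $x'_t(p)=y_t(p)$ at some free point is therefore at most
$$\frac{H\Lambda}{\nu'(Z)}\ \max_{(t,p)\text{ free},\ v}\nu(Z\cap\{x_t(p)=v\}).$$
By Lemma 4(c), such coincidences have total mass at most $H\Lambda\theta^4|\nu|/|\Sigma|$.

Suppose no coincidence occurs, and suppose $(t,p)$ is a conflict of $(x',y)$ with $t\ne j$. Recall that $x$ and $x'$ agree at every point that is not free.

If $t<H$, then $x'_{t+1}=y_{t+1}$ on $\ell_t(p)$, so no point of this line is free in layer $t+1$. Hence $x_{t+1}=y_{t+1}$ on the line, and $t\ne(k-1)m$ by Lemma 4(a). If $t=H$, then $t\neq(k-1)m$ as well.

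If $t\ge1$, the point $(t,p)$ is not free. This follows from Lemma 4(b) when $t<j$, and from Lemma 4(a) when $t>j$. Hence $x_t(p)=x'_t(p)\ne y_t(p)$.

So $(t,p)$ is a conflict of $(x,y)$ outside layer $(k-1)m$, contrary to the assumption on $\mu$. ∎

### C.4 The Depth Lower Bound

**Proposition 1.** *Let $f$ be a monotone network for $\mathcal M_H$ with fan-in at most $\Lambda$ and depth $L$. If $(2L+3)m\le H$, then*
$$\mathbb E_{x\sim U}\big[f(r_x^+)-f(r_x^-)\big]\le(3L+2)\,\Lambda^{-2}\,\mathrm{gain}(f).\tag{6}$$
*Consequently, any such network with $\mathrm{gain}(f)\le\Lambda$ and $|f(r)-V^\star(r)|\le1/20$ for all $r\in\{0,1\}^N$ has depth*
$$L>\frac{H}{2\lceil\log_2 5H\rceil}-\frac32 .$$

*Proof.* For a node $G$, define
$$\Delta_G(x,y)=\frac{G(r_x^+)-G(r_y^-)}{\mathrm{gain}(G)},$$
with $\Delta_G=0$ if the gain is zero. The gain bounds the Lipschitz constant in the sup norm, so $|\Delta_G|\le1$. The mean of $\Delta_G$ under a measure on pairs depends only on the two marginals. Throughout, means are taken after normalizing the measure.

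At a linear node of positive gain, $\Delta_G$ is a fixed convex combination of the functions $\Delta_{G_a}$ of its children. At a gate, monotonicity and the Lipschitz condition give
$$\Delta_G\le\max\{0,\Delta_{G_1},\dots,\Delta_{G_w}\}.\tag{7}$$

**The invariant.** Suppose (6) fails. For $i=0,1,\dots$ we construct a node $G$ of depth at most $L-i$, an index $k$, and a measure $\mu$ on pairs with first marginal $\nu\le U$, such that:

1. $|\mu|\ge\theta^{-i}$;
2. $\nu$ is $k$-regular and $S_k(\nu)\le\theta^{i+1-k}$;
3. all but a fraction $\tau$ of $\mu$ lies on $(k-1)m$-clean pairs;
4. the mean of $\Delta_G$ under $\mu$ exceeds $(3(L-i)+2)\tau$.

For $i=0$, take the output node, $k=1$, and the law of $(x,x)$ for $x\sim U$. The pieces are the level-$1$ cells without pins.

Assume the invariant holds at stage $i$. While $G$ is a linear node, replace it by a child whose mean is at least as large.

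**The node cannot be an input.** Inputs at $\bot$ have $\Delta_G=0$. Consider the input at $((t,p,v),g)$. On a clean pair, $\Delta_G>0$ requires $t=(k-1)m$ and $x_{t+1}(p^{t\leftarrow0})=g(0)$. Layer $t+1$ then lies in block $k$, so by (R2) this event has probability at most $\theta/|\Sigma|\le\tau$. With item 3, the mean of $\Delta_G$ is at most $2\tau$, contradicting item 4. Hence $G$ is a gate and $i<L$.

**Choosing a child.** Delete the pairs that are not $(k-1)m$-clean. Split the rest into at most $\Lambda+1$ parts, according to which term attains the maximum in (7).

The first marginal of each part is at most $\nu$, so Lemma 3 applies to it with $i+1$ in place of $i$. Split each part by the resulting index $k'$ of $x$, and delete the remainders. Their total mass is at most $(\Lambda+1)\theta^{-(L+1)}\le\tau|\mu|$.

At most $(\Lambda+1)H$ parts are left. Delete those of mass below $|\mu|/\theta$, which removes at most another $\tau|\mu|$.

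We have deleted at most $3\tau|\mu|$ in total. By (7) and $|\Delta_G|\le1$, on some surviving part $\mu'$ the selected term has mean above $(3(L-i-1)+2)\tau$. This is positive, so the term is $\Delta_{G'}$ for a child $G'$. Items 1, 2 and 4 now hold at stage $i+1$ for $G'$, $k'$ and $\mu'$.

**Restoring item 3.** Apply Lemma 5 to $\mu'$, using the old measure $\nu$ and $j=(k'-1)m\ge km$. The marginals do not change, so items 1, 2 and 4 persist. Since $|\mu'|\ge|\nu|/\theta\ge\theta^{-L}$, the fraction of pairs that are not $j$-clean is at most
$$\theta^{-1}+H\Lambda\theta^5/|\Sigma|=\Lambda^{-4}+H\Lambda^{-3}\le\tau.$$

The invariant therefore reaches stage $L$. But we showed that it implies $i<L$. This contradiction proves (6).

For the last statement, suppose (1) holds. Lemma 1 makes the left side of (6) at least $1/5-2/20=1/10$. The right side is at most $H/\Lambda<1/10$. So (1) fails, which is the stated bound. ∎

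### C.5 Signed Encoders

**Corollary 1.** *Let $f$ be an input-convex network of fan-in at most $\Lambda$ with $|f(r)-V^\star(r)|\le\varepsilon\|r\|_\infty$ for all $r\in\mathbb R^N$. Suppose that either (i) $\varepsilon\le1/20$ and $f$ is nondecreasing, or (ii) $\varepsilon\le1/(20(N+1))$. Then its depth exceeds $H/(2m)-3/2$.*

*Proof.* Deleting all biases replaces $f$ by $\lim_{\lambda\to\infty}f(\lambda r)/\lambda$, which satisfies the same assumptions. Every node is then convex and positively homogeneous, hence subadditive.

Let $\mathbf 1_e$ be the indicator of a state-action pair $e$. In case (ii), $V^\star(-\mathbf 1_e)\le0$ gives $f(-\mathbf 1_e)\le\varepsilon$. Thus $f(r)\le f(r+\lambda\mathbf 1_e)+\lambda\varepsilon$ for $\lambda\ge0$. The network $f(r)+\varepsilon\sum_e r(e)$ is therefore nondecreasing, and its error is at most $\|r\|_\infty/20$. This reduces (ii) to (i).

For (i), we follow [14]. For each node $G$, let $c_G(e)=-G(-\mathbf 1_e)$ and $\tilde G=G-\langle c_G,r\rangle$.

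- For an initial linear function, $\tilde G=0$.
- At a linear node, $\tilde G=\sum_aw_a\tilde G_a$.
- At a max gate, $c_G=\min_ac_{G_a}$ coordinatewise, and $\tilde G=\max_a\big(\tilde G_a+\langle c_{G_a}-c_G,r\rangle\big)$.

All these coefficients are nonnegative. Since $f$ is nondecreasing, $c_f\ge0$ too. Hence $f=\tilde f+\langle c_f,r\rangle$ is a monotone network of the same depth and fan-in. It has no biases and only max gates, so its gain equals $f(\mathbf 1)\le H+1/20\le\Lambda$. Proposition 1 applies. ∎

### C.6 Unrestricted Policies

Boolean circuits here have fan-in two, and may use negation and have any size. Actions are encoded by their coordinates in a fixed $\mathbb F$-basis of $\Sigma$.

**Proposition 2.** *Suppose a Boolean circuit of depth $T$ maps every $r\in\{0,1\}^N$ to an action $g$ with $Q_r^\star(s_0,g)\ge V^\star(r)-1/10$ in $\mathcal M_H$. Then every NAND circuit with $S\le H/m$ nodes has an equivalent circuit of depth $T+O(m)$.*

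*Proof.* Order the nodes so that $1,\dots,n$ are inputs, gates follow their operands, and gate $S$ is the output. Label them by distinct $b_1,\dots,b_S\in\{0,1\}^m$ with $b_S=0$. Let $\chi_k\in\mathcal P$ equal $1$ at $b_k$ and $0$ on the rest of $\{0,1\}^m$.

Fix an input, let $\omega_k$ be the value of node $k$, and put $w_k=\sum_{l\le k}\omega_l\chi_l$. If gate $k$ reads nodes $k'$ and $k''$, then
$$w_k(p)=w_{k-1}(p)+\chi_k(p)\big(1-w_{k-1}(b_{k'})\,w_{k-1}(b_{k''})\big).\tag{8}$$

Use only three $\mathbb F$-coordinates of $\Sigma$. A state then holds three values, and an action holds three affine maps. Process the gates $k=S,\dots,n+1$ in phases of $m$ steps.

In the phase of gate $k$, track three points, initially $p$, $b_{k'}$ and $b_{k''}$. Substitute each new random coordinate into all three. The points are determined by the state, and they coincide at the end of the phase. We read an action as claiming the restrictions of $w_{k-1}$ to the lines $\ell_t$ through these points. The next state then claims its values at the three new points.

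Set the reward to $0$ in the following cases, and to $1$ otherwise.

1. After the first step of a phase, the three maps do not match the three values held in the state.
2. At the first step of a phase with $k<S$, a value held in the state differs from the right side of (8), evaluated using the action's claims.
3. Immediately after the last phase, a value held in the state differs from $w_n(p)$.

Truthful claims earn $H$. For a first action $g$, let $c$ be the right side of (8) at $p=0$, evaluated using its claims. If $c\neq\omega_S=w_S(0)$, then one of its maps is wrong.

A wrong map produces a wrong value except with probability $1/q$. A wrong value forces either a zero reward or another wrong map. As in Lemma 1, it follows that $Q_r^\star(s_0,g)\le H-1/5$. The assumed circuit must therefore return an action with $c=\omega_S$.

The reward depends on the input only through the values $w_n(p)$, whose bits are parities of input bits. So each reward entry has depth $O(m)$. The value $c$ depends on $O(m)$ bits of the action and also has depth $O(m)$. Composing the three circuits proves the claim. ∎

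### C.7 Upper Bounds

*Proof of Proposition 3.* In $\mathcal M_H$, the value at $\bot$ is $H\max_ar(\bot,a)$. Backward induction through the $H+1$ layers then gives $V^\star$. A maximum over $\Lambda^{48}$ actions takes $48$ layers of fan-in $\Lambda$, so the depth is at most $48(H+2)$. The gain is $H$, because $1+\gamma H=H$.

For a deterministic CMP we use repeated squaring, as in [3]. Let $R_k(s,s')$ be the largest discounted reward of a $k$-step path from $s$ to $s'$, defined when such a path exists. Then $R_1$ is a maximum over actions, and
$$R_{2k}(s,s')=\max_{s''}\big(R_k(s,s'')+\gamma^kR_k(s'',s')\big).$$
Let $K$ be the least power of two with $K\ge H\ln(20H)$. The output $\max_{s'}R_K(s_0,s')$ has error at most $\gamma^KH\|r\|_\infty\le\|r\|_\infty/20$ and gain at most $H$. Each maximum has at most $\Lambda^{74}$ terms, so the depth is at most $74(\log_2K+2)=O(\log H)$. ∎
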